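\documentclass[a4paper,11pt,fleqn]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\rm T}}
\newcommand{\Hall}{\mathcal{H}}
\newcommand{\Hop}{\mathcal{H}_{\rm op}}

\title{On the Price of Delay-independence in Extremum Seeking of Nonlinear Static Maps with Bounded Disturbance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How accurately can extremum seeking (ES) locate a maximizer when no bound on the delay is available? We consider static maps of $n$ inputs that have an $L$-Lipschitz gradient and satisfy a sector condition with constant $\mu$. The maximizer lies in a known ball, and the measurement disturbance is bounded by a known $\nu^*$. The delay $h(t)$ is unknown, may be unbounded and discontinuous, and only has to satisfy $t-h(t)\to\infty$. We construct a deterministic sampled-data controller, with no predictor and no time stamps, which starts from a point chosen by the designer and attains the ultimate error $O(\sqrt{nL\nu^*}/\mu)$ under every such delay. Its transient is exponential whenever the delay is bounded. We then prove that no deterministic causal controller improves this error by more than an absolute factor, provided that $L\ge4\mu$, that $n$ exceeds an absolute multiple of $\ln(L/\mu)$, and that the known ball has radius at least $\sqrt{nL\nu^*}/\mu$. Under the same conditions, order-preserving delays of any size have optimal error of order $\sqrt{\nu^*/\mu}$. Thus the length of a delay costs no accuracy by itself, whereas unrestricted reordering of measurements costs a factor of exact order $\sqrt{nL/\mu}$.
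\end{abstract}

\section{Introduction}
Extremum seeking (ES) tunes the input of an unknown map from measurements of its output alone. Its stability theory goes back to \cite{KW} and now includes sampled-data schemes \cite{Khong} and quantitative results for non-quadratic maps \cite{Pan}; see the survey \cite{Scheinker}.

An ES controller has to associate each measured value with the input that caused it, and an uncertain delay destroys this association. Existing designs restore it in one of two ways.
\begin{itemize}
\item The delay, or its dominant part, is known. It is then compensated by a predictor \cite{Oliveira,Malisoff} or by a shift of the demodulation signal \cite{ZFO,JFY1,LZS}. The work closest to ours is that of Li, Zhu and Su \cite{LZS}. They treat non-quadratic maps of $n$ inputs with a bounded measurement disturbance and a delay $D+d(t)$, where $D$ is known and $0\le d(t)\le\bar d$. Their theorem uses a small dither period that exceeds $2^{n+1}\bar d$.
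\item Only an upper bound on the delay is known, and the dither is made slow relative to it. Jbara, Fridman and Yang \cite{JFY2} obtain in this way unbiased exponential convergence for quadratic maps without disturbance.
\end{itemize}
Related results concern ES under packet losses \cite{DoS} and bandit optimization with unknown delays \cite{LCG}. In the latter, the $n+1$ values that form a gradient estimate arrive together, so that the association problem does not arise.

The question raised in \cite{LZS} is how much delay ES can withstand. The results above give sufficient conditions for particular controllers. They do not say what is possible for ES as such, or what delay-robustness must cost when the measurement is disturbed. This paper addresses both points for the class $\Hall$ of all delays with $t-h(t)\to\infty$, and for its subclass $\Hop$ of order-preserving delays. Let $r(\cdot)$ be the smallest ultimate error that a single deterministic controller can guarantee over a class of delays. We prove that, up to absolute constants,
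\begin{equation}\label{headline}
r(\Hop)\asymp\sqrt{\frac{\nu^*}{\mu}},\qquad r(\Hall)\asymp\frac{\sqrt{nL\nu^*}}{\mu}.
\end{equation}
Here $\nu^*$ bounds the disturbance, and $\mu,L$ are the constants of Assumptions 1--2 below. The controller knows these constants and a ball that contains the maximizer, and it selects its initial input. The lower bounds need $L\ge4\mu$ and a ball no smaller than the stated error. The second one also needs $n\ge C_0\ln(L/\mu)$ with an absolute constant $C_0$. Without this last condition, the order $\sqrt{n\nu^*}$ is still exact for fixed $\mu$ and $L$.

The quantity $\sqrt{nL\nu^*}$ is the classical error of a finite-difference gradient computed with no delay at all \cite{Berahas}. Theorem 2 shows that this accuracy survives every delay in $\Hall$. Theorem 3 shows that it cannot be improved, even with unlimited time and memory. This distinguishes it from lower bounds for noisy optimization such as \cite{SV,RL}, which restrict the number of evaluations. To our knowledge, neither half of the second relation in \eqref{headline} was known.

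Both halves rest on counting output levels. A delay can replay any value that the map has already produced, so only a level that has not occurred before is certainly fresh. Because of the disturbance, only finitely many levels can be told apart near the maximum. Our controller measures a full gradient while climbing through $O(n)$ levels at the final scale. Conversely, we show that a run of any controller pins the map down at no more than two points per level.

Several ingredients have earlier sources. Comparing the output with its best past value is the peak-holding idea of \cite{DL}. The condition $t-h(t)\to\infty$ is that of totally asynchronous iterations \cite{BT}. Our switching between two output bands is modeled on the alternating bit protocol \cite{ABP}, and the weakness of finite alphabets on channels that reorder and duplicate messages is known from \cite{WZ,Afek}. The lower bound uses indistinguishable maps in the tradition of \cite{NY}.

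\textbf{Notation}: $|\cdot|$ is the Euclidean norm or the induced matrix norm, $e_1,\dots,e_n$ is the standard basis of $\R^n$, and $\nabla q$ is a column vector with entries $\partial_jq$. An absolute constant depends on no parameter of the problem.

\section{Extremum Seeking of Scalar Case}
The model and the basic operation of this section are reused later, so we state them for $\theta\in\R^n$. The controller generates $\theta(t)$, with $\theta(t)=\theta(0)$ for $t\le0$, and receives
\begin{equation}\label{plant}
y(t)=q\big(\theta(t-h(t))\big)+\nu(t),\qquad |\nu(t)|\le\nu^*,\qquad t\ge0,
\end{equation}
where $\nu^*>0$ is known. The total loop delay belongs to
\[
\Hall=\big\{h:[0,\infty)\to[0,\infty)\ :\ t-h(t)\to\infty\ \text{as}\ t\to\infty\big\}.
\]
No regularity of $h$ or $\nu$ is required. The subclass $\Hop$ consists of those $h\in\Hall$ for which $t-h(t)$ is nondecreasing. Every bounded delay belongs to $\Hall$, in particular those of \cite{LZS,JFY2}. We write $\tilde\theta(t)=\theta(t)-\theta^*$ for the error of the applied input, dither included.

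\begin{assump}[\cite{Pan,LZS}]
The map $q$ is $C^1$, and there are a point $\theta^*$ and a known $\mu>0$ such that
\begin{equation}\label{sector}
\nabla q(\theta)\T(\theta-\theta^*)\le-\mu|\theta-\theta^*|^2 .
\end{equation}
\end{assump}

This does not require concavity. Our controllers use an arbitrary sampling period $\varepsilon>0$. At the instant $i\varepsilon$ they read the sample $y(i\varepsilon)$ and select the input for the interval $(i\varepsilon,(i+1)\varepsilon]$. We say that a sample $y(t)$ \emph{comes from} the point $\theta(t-h(t))$.

To measure time, let $T_0=0$, and let $T_{k+1}$ be the first sampling instant such that $t-h(t)>T_k$ for all $t\ge T_{k+1}$. Put
\[
N(t)=\#\{k\ge1:\ T_k<t\}.
\]
For $h\in\Hall$ all $T_k$ are finite and $N(t)\to\infty$. If $h(t)\le\bar h$, then $T_{k+1}\le T_k+\bar h+\varepsilon$, and hence
\begin{equation}\label{Nbounded}
N(t)\ge\frac{t}{\bar h+\varepsilon}-1 .
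\end{equation}
An operation \emph{takes at most $m$ rounds} if, whenever it starts no later than $T_k$, it ends no later than $T_{k+m}$. The instants $T_k$ are used only in the analysis.

At a given moment, a pair $(x,\bar y)$ is called a \emph{record} if $|\bar y-q(x)|\le\nu^*$ and $q(\theta)\le q(x)$ for every input $\theta$ applied so far. Initially, $(\theta(0),y(0))$ is a record. To \emph{climb} from a record $(x,\bar y)$ to a point $x'$ means to apply $x'$ until a sample $y'>\bar y+2\nu^*$ arrives, and to accept that sample.

\begin{lemma}\label{climb}
If a climb ends, then $q(x')>q(x)$ and $(x',y')$ is a record. If $q(x')>q(x)+4\nu^*$, the climb takes at most one round.
\end{lemma}
\begin{proof}
Samples from earlier inputs are at most $q(x)+\nu^*\le\bar y+2\nu^*$. So $y'$ comes from $x'$, and $q(x')\ge y'-\nu^*>\bar y+\nu^*\ge q(x)$. If $q(x')>q(x)+4\nu^*$, every sample from $x'$ is accepted. If the climb starts by $T_k$ and has not ended before $T_{k+1}$, the sample at $T_{k+1}$ comes from $x'$.
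\end{proof}

Now let $n=1$ and $a=2\sqrt{\nu^*/\mu}$. The scalar controller has two steps.
\begin{itemize}
\item[S1.] Apply $\theta(0)+a$ until a sample $y'$ satisfies $|y'-y(0)|>2\nu^*$. If $y'>y(0)$, set $s=1$ and store $(\theta(0)+a,y')$. Otherwise set $s=-1$ and store $(\theta(0),y(0))$.
\item[S2.] Climb from the stored record $(x,\bar y)$ to $x+sa$, store the new record, and repeat.
\end{itemize}
If no sample is accepted, the controller simply keeps its present input.

\begin{theorem}\label{th1}
Let $n=1$ and let Assumption 1 hold for $|\theta-\theta^*|<\sigma$, where $\sigma>\max\{|\tilde\theta(0)|+a,2a\}$. For every $h\in\Hall$ and every disturbance in \eqref{plant}, the controller S1--S2 gives
\[
|\tilde\theta(t)|\le\max\Big\{|\tilde\theta(0)|+a-aN(t),\ 4\sqrt{\nu^*/\mu}\Big\},\qquad t\ge0 .
\]
\end{theorem}
\begin{proof}
The sample accepted in S1 comes from $\theta(0)+a$, and $y'-y(0)$ has the sign of $q(\theta(0)+a)-q(\theta(0))$. So the stored pair is a record. Let $k$ be the number of samples accepted before time $t>0$. If $k\ge1$, the current record satisfies $q(x)>q(x-sa)$. By \eqref{sector}, $s(x-sa-\theta^*)<0$, and so the input $x+sa$ satisfies $s\tilde\theta(t)<2a$. Also $s(\theta(t)-\theta(0))\ge ka$, which gives $-s\tilde\theta(t)\le|\tilde\theta(0)|-ka$. Therefore, for every $k\ge0$,
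\[
|\tilde\theta(t)|\le\max\{|\tilde\theta(0)|+a-ka,\ 2a\},
\]
and by induction on $k$ the input stays in the region where \eqref{sector} holds.

Suppose that $|\tilde\theta(t)|>2a$. Then all points applied so far lie on one side of $\theta^*$, at distance greater than $a$. By \eqref{sector}, the values at two neighboring points differ by more than $\mu a^2=4\nu^*$. Thus every wait so far, including the present one, takes at most one round, and $k\ge N(t)$.
\end{proof}

\section{Extremum Seeking of Vector Case}
From now on Assumption 1 is imposed on all of $\R^n$, together with the following condition, which corresponds to the Hessian bound in \cite{Pan,LZS}.

\begin{assump}
For a known $L$, $|\nabla q(\theta)-\nabla q(\theta')|\le L|\theta-\theta'|$ for all $\theta,\theta'\in\R^n$.
\end{assump}

Denote
\begin{equation}\label{units}
\kappa=\frac L\mu,\qquad\omega=\sqrt{nL\nu^*},\qquad\ell=\sqrt{\frac{\nu^*}{L}},\qquad\delta=\frac1{6\sqrt n},
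\end{equation}
so that $L\ell^2=\nu^*$, $\omega\ell=\sqrt n\,\nu^*$ and $\sqrt n\,L\ell=\omega$. The assumptions imply $\nabla q(\theta^*)=0$, $\kappa\ge1$ and, for $V(\theta)=q(\theta^*)-q(\theta)$,
\begin{equation}\label{growth}
\frac\mu2|\theta-\theta^*|^2\le V(\theta)\le\frac L2|\theta-\theta^*|^2,\qquad|\nabla q(\theta)|\ge\mu|\theta-\theta^*| .
\end{equation}

The scalar design does not extend coordinate by coordinate. A probe along $e_j$ may produce an old level far from $\theta^*$, and the controller would then wait forever. Adding to each probe an uphill move large enough to dominate it would cure this, but would use too many levels. We instead place the probes $+ae_j$ and $-ae_j$ in two separate output bands, each just above the part of its band that is already used. At least one of them produces a new level, and a relay forces a new level to be delivered.

The resulting routine is called a \emph{sweep}. It starts from a record at a point $x$, with a unit vector $u$ and numbers $\gamma,\Gamma$ such that
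\begin{equation}\label{pre}
\nabla q(x)\T u\ge\gamma\ge300\,\omega,\qquad|\nabla q(x)|\le\Gamma .
\end{equation}
Set $a=4\gamma\ell/(5\Gamma)$ and $j=1$. The sweep repeats the following \emph{block} as long as $j\le n$.
\begin{itemize}
\item[V1.] From the current record $(x',y')$, climb to $o=x'+\ell u$, and let $y''$ be the accepted sample. Put $\Delta=y''-y'$ and $c=\delta$. Within this block, each sample $y$ is normalized as $z=(y-y'')/\Delta$.
\item[V2.] While $c\le1$ and $j\le n$, make the following \emph{pass}. Define
\[
P^+=o+(c+2\delta)\ell u+ae_j,\qquad P^-=o+(c+2\delta+4)\ell u-ae_j .
\]
At each sampling instant apply $P^-$ if the latest sample has $z\le3$, and $P^+$ otherwise. Accept the first subsequent sample with $z\in(c,3]\cup(c+4,\infty)$, and put
\[
\hat p_j=\begin{cases}z-c-2\delta,&z\le3,\\ c+2\delta+4-z,&z>3,\end{cases}\qquad\quad\hat g_j=\frac{\Delta}{a}\,\hat p_j .
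\]
Then replace $c$ by $c+|\hat p_j|+4\delta$, and $j$ by $j+1$.
\item[V3.] Apply $o+7\ell u$ until a sample has $z>13/2$. Store this point and this sample as the current record.
\end{itemize}

\begin{lemma}\label{sweep}
Under Assumption 2 and \eqref{pre}, a sweep takes at most $4n$ rounds. It ends with a record at a point $x^+$ with $q(x^+)\ge q(x)$ and $|x^+-x|\le26\sqrt n\,\ell$, and with a vector $\hat g=[\hat g_1,\dots,\hat g_n]\T$ such that
\begin{equation}\label{graderr}
|\hat g-\nabla q(x^+)|\le\Big(55\frac\Gamma\gamma+26\Big)\omega .
\end{equation}
Every input applied during the sweep is within distance $\ell$ of a point where $q\ge q(x)$.
\end{lemma}

The ES controller first performs a sweep from $\theta(0)$ with given parameters $u_0,\gamma_0,\Gamma_0$. Let $x_k$ and $\hat g^k$ be the point and the vector returned by the $k$th sweep, and let $G_k=|\hat g^k|$. If $G_k<800\,\omega$, the controller holds $x_k$ forever. Otherwise it climbs to $x_k'$ and performs the next sweep from there, with
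\begin{equation}\label{outer}
x_k'=x_k+\frac{\hat g^k}{4L},\qquad u=\frac{\hat g^k}{G_k},\qquad\gamma=\frac{G_k}2,\qquad\Gamma=\frac{3G_k}2 .
\end{equation}

\begin{theorem}\label{th2}
Under Assumptions 1--2, let the initial data of the controller satisfy
\begin{equation}\label{init}
|u_0|=1,\qquad\nabla q(\theta(0))\T u_0\ge\gamma_0>0,\qquad|\nabla q(\theta(0))|\le\Gamma_0,\qquad\gamma_0^2\ge1000\,\Gamma_0\,\omega .
\end{equation}
Then, for every $\varepsilon>0$, every $h\in\Hall$ and every disturbance in \eqref{plant}, the input becomes constant after a finite time, and
\begin{equation}\label{main}
|\tilde\theta(t)|\le2\sqrt\kappa\,\exp\Big(-\frac{N(t)}{50\,n\kappa^2}\Big)|\tilde\theta(0)|+1000\,\frac{\sqrt{nL\nu^*}}{\mu},\qquad t\ge0 .
\end{equation}
Moreover, if $|\theta^*|\le\sigma_0$ with a known $\sigma_0$, then \eqref{init} holds for any unit vector $u_0$ with
\begin{equation}\label{start}
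\theta(0)=-R_0u_0,\quad R_0=\kappa\max\{4\sigma_0,\,10^4\omega/\mu\},\quad\gamma_0=\tfrac38\mu R_0,\quad\Gamma_0=\tfrac54LR_0 .
\end{equation}
\end{theorem}
\noindent\textit{Proof}: Lemma \ref{sweep} and Theorem \ref{th2} are proved in Appendix A.

\begin{rmk}
The delay enters \eqref{main} only through $N(t)$. The tuning, the overshoot bound and the ultimate bound are the same for all delays. The choice \eqref{start} places the initial input outside the known ball, where the direction to the center is certainly uphill. Section 5.2 shows that for $n\ge2$ one cannot simply start at the center and probe locally. The numerical constants have been chosen to keep the proof short, and are far too conservative to serve as practical estimates.
\end{rmk}

\section{Optimal Ultimate Bound}
We now compare Theorem \ref{th2} with all possible designs. A \emph{controller} is any deterministic rule that selects $\theta(0)$ and determines $\theta(t)$ from the restriction of $y$ to $[0,t)$. It must be defined at least for piecewise constant $y$. It may operate in continuous time, be time-varying, have unlimited memory, and depend on $n,\mu,L,\nu^*,\sigma_0$. For a class of delays $\mathcal D$, define
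\[
r(\mathcal D)=\inf_{\text{controllers}}\ \sup\ \limsup_{t\to\infty}|\theta(t)-\theta^*| .
\]
The supremum is over all maps satisfying Assumptions 1--2 with $|\theta^*|\le\sigma_0$, all $h\in\mathcal D$, all disturbances in \eqref{plant}, and all closed-loop solutions.

The obstruction is the following. Fix a controller, a number $\varepsilon>0$ and a continuous map $q_0$. The \emph{nominal run} is defined recursively by
\begin{equation}\label{nominal}
\xi_i=\theta(i\varepsilon),\qquad y(t)=m_i:=\nu^*\Big\lfloor\frac{q_0(\xi_i)}{\nu^*}+\frac12\Big\rfloor,\qquad t\in[i\varepsilon,(i+1)\varepsilon).
\end{equation}
It is a closed-loop solution for $q_0$, with a bounded delay in $\Hop$ and $|\nu|\le\nu^*/2$. Suppose that $(\xi_i)$ is bounded, so that $(m_i)$ takes finitely many values, called levels. For each level $m$, select the first $\xi_i$ with $m_i=m$. If $m$ occurs infinitely often, select also one limit point of the subsequence $(\xi_i)_{m_i=m}$. Let $X$ be the set of selected points.

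\begin{lemma}\label{replay}
Let $q$ be any continuous map with $q=q_0$ on $X$. Then the nominal run is also a closed-loop solution for $q$, with some $h\in\Hall$ and some $|\nu|\le\nu^*$. If $(\xi_i)$ is eventually periodic, $h$ can be taken bounded.
\end{lemma}
\begin{proof}
Let $I_m=\{i:|q(\xi_i)-m|\le\nu^*\}$. At the points selected for $m$ we have $|q-m|\le\nu^*/2$. Hence $I_m$ contains the first index at which $m$ occurs and, by continuity, is infinite if $m$ occurs infinitely often. So $s(i)=\max\{i'\in I_{m_i}:i'\le i\}$ is well defined. Since there are finitely many levels, $s(i)\to\infty$. On $[i\varepsilon,(i+1)\varepsilon)$ put $h(t)=t-s(i)\varepsilon$ and $\nu(t)=m_i-q(\xi_{s(i)})$. Then \eqref{plant} holds. In the eventually periodic case each selected limit point is visited periodically, so $i-s(i)$ is bounded.
\end{proof}

However long it runs, the controller therefore cannot exclude any map that agrees with $q_0$ at these points, of which there are at most two per level. In high dimension, this leaves room to move the maximizer.

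\begin{theorem}\label{th3}
There are absolute constants $c_0,C_0>0$ such that the following hold for all $n\ge1$, $L\ge4\mu>0$ and $\nu^*,\sigma_0>0$:
\begin{align}
&c_0\min\Big\{\sigma_0,\sqrt{\frac{\nu^*}\mu}\Big\}\le r(\Hop)\le2\sqrt{\frac{\nu^*}\mu},\label{rop}\\
&c_0\min\Big\{\sigma_0,\sqrt{\frac{n\nu^*}\mu}\Big\}\le r(\Hall)\le1000\,\frac{\sqrt{nL\nu^*}}\mu .\label{rall}
\end{align}
If $n\ge C_0\ln(L/\mu)$, then moreover
\begin{equation}\label{rsharp}
r(\Hall)\ge c_0\min\Big\{\sigma_0,\frac{\sqrt{nL\nu^*}}\mu\Big\}.
\end{equation}
The lower bounds in \eqref{rop} and \eqref{rall} hold already for strongly concave maps. For time-invariant sampled-data controllers with finitely many states, whose input is a function of the state, all three lower bounds hold already for the bounded delays in the respective class.
\end{theorem}
\noindent\textit{Proof}: See Appendix B.

\begin{rmk}
The upper bound in \eqref{rop} comes from an exhaustive search. It identifies what is achievable and is not proposed as an algorithm. The same search works for arbitrary delays with a known bound, by waiting long enough at each point. The loss in \eqref{rsharp} is thus caused by reordering and the absence of a delay bound acting together.
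\end{rmk}

\begin{rmk}
Theorem \ref{th3} has three limitations. When $n<C_0\ln\kappa$, the two sides of \eqref{rall} differ by a factor of order $\sqrt\kappa$, and Theorem \ref{th1} shows that \eqref{rsharp} cannot hold for $n=1$ and all $\kappa$. The lower bounds concern the class defined by $\mu$ and $L$, and do not cover narrower classes with a prescribed Lipschitz constant of the Hessian, such as the additional bound assumed in \cite{LZS}. Finally, they do not cover probabilistic guarantees of randomized controllers against a delay fixed in advance.
\end{rmk}

\section{Examples}
\subsection{Scalar Case}
We take the map $q(\theta)=\theta^3/3-\theta$ of \cite{LZS}, with $\theta^*=-1$, $\sigma=1.7$, $\mu=0.3$, $|\tilde\theta(0)|\le1.6$ and $\nu^*=0.0002$. Then $a=0.0516\ldots$ and $1.6+a<\sigma$, so Theorem \ref{th1} applies. It gives $|\tilde\theta(t)|<0.104$ as soon as $N(t)\ge30$. Table \ref{tab} compares the certified bounds, which refer to different controllers. For the delay in the first row and $\varepsilon=0.0005$, our bound is in force for all $t>30.02$.

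\begin{table}[h]
\centering
\caption{Certified ultimate bounds for $\nu^*=0.0002$.}\label{tab}
\begin{tabular}{lll}
\hline
&Admissible delay&Ultimate bound\\ \hline
\cite[Table 1]{LZS}&known $D=1$, uncertainty $\bar d=0.0001$&0.732\\
Theorem \ref{th1}&every unknown $h\in\Hall$&0.104\\ \hline
\end{tabular}
\end{table}

\subsection{Vector Case}
Let $h(t)=D+d(t)$ with $0\le d(t)\le\bar d$, where $D$ and $\bar d$ are arbitrary and unknown. By \eqref{Nbounded}, the transient term in \eqref{main} decays with an exponential rate of at least $1/\big(50n\kappa^2(D+\bar d+\varepsilon)\big)$. If instead the delay only satisfies $h(t)\le t/2$, then $T_k\le(2^k-1)\varepsilon$ and $N(t)\ge\log_2(t/\varepsilon)-1$. The same controller then has a transient that decays like a power of $t$, and the same ultimate bound.

The next example explains the role of \eqref{init}. Let $n\ge2$, and consider any controller that starts at $\theta(0)=0$ and keeps $|\theta(t)|\le2\sigma_0$ when it receives $y\equiv0$. Apply Lemma \ref{replay} with $q_0\equiv0$. Then $X=\{0,p\}$ with $|p|\le2\sigma_0$, and there is a point $\theta^*$ with $|\theta^*|=|\theta^*-p|=\sigma_0$. The admissible map $q(\theta)=\frac\mu2(\sigma_0^2-|\theta-\theta^*|^2)$ vanishes on $X$. Hence some $h\in\Hall$ and some disturbance give $\limsup|\tilde\theta(t)|\ge\sigma_0$, however small $\nu^*>0$ is.

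\section{Conclusion}
For static maps satisfying Assumptions 1--2, one suitably initialized ES controller withstands every delay with $t-h(t)\to\infty$, with an ultimate error $O(\sqrt{nL\nu^*}/\mu)$ that does not depend on the delay. Under the conditions stated after \eqref{headline}, this order is optimal among deterministic controllers, and it exceeds the optimum for order-preserving delays by a factor of order $\sqrt{nL/\mu}$. The exact dependence on $L/\mu$ in low dimension, and the possible benefit of randomization, remain open.

\section*{Appendix A. Proof of Theorem 2}
\setcounter{equation}{0}
\renewcommand\theequation{a.\arabic{equation}}

\begin{proof}[Proof of Lemma \ref{sweep}]
Let $J=\{x+su:0\le s\le26\sqrt n\,\ell\}$. On $J$ we have $|\nabla q-\nabla q(x)|\le26\omega$. Since $\Gamma\ge\gamma\ge300\omega$, it follows that
\begin{equation}\label{onJ}
\nabla q\T u\ge\gamma-26\omega>0,\qquad|\nabla q|\le\Gamma+26\omega\le\tfrac98\Gamma\qquad\text{on }J .
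\end{equation}
Each block advances the record by $8\ell u$. We first analyze a block whose segment $[x',x'+8\ell u]$ lies in $J$, and then show that all blocks have this property.

\emph{Step 1: the normalized samples.} By \eqref{onJ}, $q(o)-q(x')\ge(\gamma-26\omega)\ell>4\nu^*$. So V1 takes at most one round, and $(o,y'')$ is a record. As $\nu^*\le\omega\ell$,
\begin{equation}\label{Delta}
\Delta\ge(\gamma-28\omega)\ell\ge\max\{272\sqrt n\,\nu^*,\ 0.9\,\gamma\ell\}.
\end{equation}
Put $g_j=\partial_jq(o)$ and $p_j=ag_j/\Delta$. By \eqref{onJ} and \eqref{Delta},
\begin{equation}\label{pj}
|p_j|\le\frac{8|g_j|}{9\Gamma}\le1 .
\end{equation}
Taylor's formula at $o$ gives $|\Delta-\ell\nabla q(o)\T u|\le2\nu^*+\frac12L\ell^2=\frac52\nu^*$. Consider a sample $y$ from $o+s\ell u+\alpha ae_j$, where $\alpha\in\{0,\pm1\}$, $s\ge0$ and $s+|\alpha|\le7$. Since $a\le\ell$, Taylor's formula also gives
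\begin{equation}\label{model}
|y-y''-s\Delta-\alpha ag_j|\le\Big(2+\frac52s+\frac12(s+|\alpha|)^2\Big)\nu^*\le44\nu^* .
\end{equation}
Dividing by $\Delta$ and using $44/272<1/6$, we get
\begin{equation}\label{zmodel}
|z-s-\alpha p_j|\le\delta .
\end{equation}

\emph{Step 2: accepted samples are interpreted correctly.} During a pass, $\delta\le c\le1$ and $\delta\le1/6$. By \eqref{pj} and \eqref{zmodel},
\begin{equation}\label{bands}
z\le\tfrac52\ \text{ for samples from }P^+,\qquad3<z\le\tfrac{13}2\ \text{ for samples from }P^- .
\end{equation}
We claim that, at the start of each pass, every possible sample from an earlier input satisfies
\begin{equation}\label{inv}
z\in(-\infty,c]\cup(3,c+4].
\end{equation}
For the first pass of the block this holds because $(o,y'')$ is a record, so that $z\le2\nu^*/\Delta\le\delta=c$. Assume it for some pass. Then no sample from an earlier input is accepted. By \eqref{bands}, an accepted sample comes from $P^+$ if $z\le3$, and from $P^-$ if $z>3$. In both cases \eqref{model} and \eqref{zmodel} yield
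\begin{equation}\label{coord}
|\hat p_j-p_j|\le\delta,\qquad|\hat g_j-g_j|\le\frac{44\nu^*}a=55\,\frac\Gamma\gamma\,\frac\omega{\sqrt n}.
\end{equation}
All samples from $P^+$ satisfy $z\le c+3\delta+|p_j|\le c+|\hat p_j|+4\delta$, which is the new value of $c$. Similarly, all samples from $P^-$ satisfy $3<z\le c+|\hat p_j|+4\delta+4$. So \eqref{inv} holds for the next pass.

\emph{Step 3: a pass takes at most two rounds.} Suppose that $p_j\ge0$. Every sample from $P^+$ then has $c+\delta\le z\le5/2$ and is accepted. Assume that the pass starts by $T_k$ and has not ended by $T_{k+2}$. All samples taken in $[T_{k+1},T_{k+2}]$ come from $P^+$ or $P^-$. None is accepted, so they all come from $P^-$ and have $z>3$. The relay therefore applies $P^+$ throughout $(T_{k+1},T_{k+2}]$. But then the sample at $T_{k+2}$ comes from $P^+$, a contradiction. If $p_j<0$, every sample from $P^-$ has $z\ge c+4+\delta$, and the same argument applies with the two probes exchanged.

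\emph{Step 4: the end of the block.} When V3 starts, all possible samples from earlier inputs have $z\le13/2$. By \eqref{zmodel}, all samples from $o+7\ell u$ have $z\ge7-\delta>13/2$. Hence V3 takes at most one round, and its accepted sample comes from $o+7\ell u$. Both inequalities hold in particular for undisturbed samples, so the stored pair is a record.

\emph{Step 5: the number of blocks.} Suppose that the first $k$ blocks lie in $J$. For each coordinate $j$ measured in them, let $g_j$ and $p_j$ refer to the block in which it was measured. The function $F(s)=\nabla q(x+su)$ is $L$-Lipschitz. With $\bar s=26\sqrt n\,\ell$, the Cauchy--Schwarz inequality gives, for every $\bar x\in J$,
\begin{equation}\label{drift}
\sum_j\big(g_j-\partial_jq(\bar x)\big)^2\le\sum_j\Big(\int_0^{\bar s}|F_j'(s)|\,{\rm d}s\Big)^2\le\bar s\int_0^{\bar s}|F'(s)|^2{\rm d}s\le(26\omega)^2 .
\end{equation}
Taking $\bar x=x$, we obtain $(\sum_jg_j^2)^{1/2}\le\frac98\Gamma$. By \eqref{pj}, $\sum_jp_j^2\le1$. Thus the increments of $c$ in these $k$ blocks add up to at most
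\[
\sum_j(|p_j|+5\delta)\le\sqrt n+5n\delta=\tfrac{11}6\sqrt n .
\]
If a further block is needed, each of the $k$ blocks has raised $c$ from $\delta$ to more than $1$, that is, by more than $5/6$. Then $k\le\frac{11}5\sqrt n$ and $8(k+1)\le26\sqrt n$, so the next block also lies in $J$. By induction, starting from $k=0$, all blocks lie in $J$.

There are $n$ passes, and at most $n$ blocks because each block contains a pass. So the sweep takes at most $2n+2n$ rounds. Combining \eqref{coord} with \eqref{drift} at $\bar x=x^+$ gives \eqref{graderr}. Finally, every input is within $a\le\ell$ of $J$, and $q$ increases along $J$ by \eqref{onJ}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Let $E_k=|\hat g^k-\nabla q(x_k)|$. Since $\Gamma_0\ge\gamma_0$, condition \eqref{init} gives $\gamma_0\ge1000\omega$, and Lemma \ref{sweep} applies to the first sweep. It yields
\[
E_1\le81\,\Gamma_0\omega/\gamma_0\le0.081\gamma_0,\qquad G_1\ge\gamma_0-26\omega-E_1\ge0.89\gamma_0 .
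\]
Hence $G_1\ge800\omega$ and $E_1\le G_1/4$.

Suppose that $G_k\ge800\omega$ and $E_k\le G_k/4$. By Taylor's formula,
\begin{equation}\label{gain}
q(x_k')-q(x_k)\ge\frac{G_k^2-E_kG_k}{4L}-\frac{G_k^2}{32L}\ge\frac{5G_k^2}{32L}>4\nu^* ,
\end{equation}
so the climb to $x_k'$ takes at most one round. Moreover, $|\nabla q(x_k')-\hat g^k|\le E_k+G_k/4\le G_k/2$. Thus \eqref{pre} holds at $x_k'$ with the parameters \eqref{outer}, and Lemma \ref{sweep} gives $E_{k+1}\le191\omega$. If $G_{k+1}\ge800\omega$, then $E_{k+1}\le G_{k+1}/4$ and the induction continues. Otherwise the controller stops, and by \eqref{growth} its final input satisfies
\begin{equation}\label{final}
|x_{k+1}-\theta^*|\le\frac{G_{k+1}+E_{k+1}}\mu\le991\,\frac\omega\mu .
\end{equation}
It does stop, because $q$ is bounded above and each step \eqref{gain} gains more than $4\nu^*$.

Since $|\nabla q(x_k)|\le\frac54G_k$, the gain in \eqref{gain} is at least $|\nabla q(x_k)|^2/(10L)$. By \eqref{growth}, this is at least $V(x_k)/(5\kappa^2)$. A sweep does not increase $V$ at the record, so with $x_0'=\theta(0)$,
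\[
V(x_k')\le e^{-k/(5\kappa^2)}\,\tfrac L2|\tilde\theta(0)|^2 .
\]
Given $t>0$, let $k=\lfloor N(t)/(5n)\rfloor$. A sweep and the climb after it take at most $4n+1\le5n$ rounds. So before time $t$ the controller has either stopped or obtained the record at $x_k'$. In the first case \eqref{final} applies. In the second, $\theta(t)$ is within $\ell\le\omega/\mu$ of a point where $V\le V(x_k')$, and \eqref{growth} gives
\[
|\tilde\theta(t)|\le\sqrt\kappa\,e^{-k/(10\kappa^2)}|\tilde\theta(0)|+\omega/\mu .
\]
As $k\ge N(t)/(5n)-1$ and $e^{1/10}<2$, we obtain \eqref{main}.

It remains to check \eqref{start}. Let $\rho=|\tilde\theta(0)|$ and $g=\nabla q(\theta(0))$. We have $L\sigma_0\le\mu R_0/4$ and $\frac34R_0\le\rho\le\frac54R_0$. Hence $|g|\le L\rho\le\Gamma_0$, and by \eqref{sector},
\[
R_0\,g\T u_0=g\T(\theta^*-\theta(0))-g\T\theta^*\ge\rho(\mu\rho-L\sigma_0)\ge\tfrac38\mu R_0^2 .
\]
The last inequality in \eqref{init} reads $R_0\ge\frac{80000}9\kappa\omega/\mu$, which holds.
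\end{proof}

\section*{Appendix B. Proof of Theorem 3}
\setcounter{equation}{0}
\renewcommand\theequation{b.\arabic{equation}}

We use two published results.
\begin{itemize}
\item[(F1)] \cite[Lemma 2.2]{DG} Let $v$ be uniformly distributed on the unit sphere of $\R^n$, and let $1\le k<n$. The projection of $v$ on a fixed subspace of dimension at most $k$ has norm greater than $\sqrt{2k/n}$ with probability at most $e^{-k(1-\ln2)/2}\le e^{-k/7}$.
\item[(F2)] \cite{LL} Let $f$ be bounded and $\lambda$-Lipschitz on $\R^n$, and let $\tau>0$. The function
\[
\phi_0(x)=\sup_{x'}\inf_{x''}\Big[f(x'')+\frac{|x'-x''|^2}{4\tau}-\frac{|x-x'|^2}{2\tau}\Big]
\]
is $\lambda$-Lipschitz, has a $(1/\tau)$-Lipschitz gradient, and satisfies $|\phi_0-f|\le\lambda^2\tau$.
\end{itemize}
Throughout this appendix $L\ge4\mu$ and $q_0(x)=-\mu|x|^2$. This map satisfies Assumptions 1--2, with maximizer $0$.

\begin{lemma}\label{interp}
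There are absolute constants $c_1,C_0>0$ such that, in each of the following cases, some map $q$ satisfies Assumptions 1--2 with $|\theta^*|=\rho$ and has the stated property.
\begin{itemize}
\item[(i)] If $0<\rho\le c_1\sqrt{\nu^*/\mu}$, one can have $|q-q_0|\le\nu^*/2$ on $\R^n$.
\item[(ii)] Let $n\ge C_0\ln\kappa$ and $0<\rho\le c_1\omega/\mu$. Let $X$ be a finite set such that, for every interval $I$ of length $|I|$, at most $2|I|/\nu^*+4$ points $x\in X$ have $q_0(x)\in I$. Then one can have $q=q_0$ on $X$.
\end{itemize}
If $L=4\mu$, the map $q$ is strongly concave.
\end{lemma}

\begin{proof}
We begin with (ii). Adding a linear function $b\T x$ to $q_0$ moves the maximizer, and we shall cancel this function on $X$ by a correction with a small gradient.

Fix a smooth nonincreasing function $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. The letter $C$ denotes constants that depend only on $\chi$. All gradients below are locally Lipschitz, and bounds on Hessians are meant almost everywhere. The absolute constant $\eta\in(0,1/4]$ will be fixed in Step 3 in terms of $C$ alone, and $c_1,C_0$ depend only on $\eta$. Put
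\[
c_1^2=\frac{\eta^3}{192},\qquad R=\frac\rho\eta,\qquad w=\frac\rho\kappa,\qquad\lambda=2\eta\mu\rho,\qquad S=\Big\lceil\frac{2R}w\Big\rceil\le\frac{3\kappa}\eta .
\]

\emph{Step 1: the direction.} Consider the shells $A_s=\{x:(s-1)w\le|x|\le(s+1)w\}$, $s=1,\dots,S$. On $A_s$, the values of $q_0$ fill an interval of length
\[
4s\mu w^2\le\frac{12\mu^2\rho^2}{\eta L}\le\frac{12c_1^2}\eta\,n\nu^*=\frac{\eta^2}{16}\,n\nu^* .
\]
So $A_s$ contains at most $\eta^2n/8+4$ points of $X$. Let $k=\lfloor\eta^2n/2\rfloor$. Since $\kappa\ge4$, we can choose $C_0$ so large that $n\ge C_0\ln\kappa$ implies both $n\ge32/\eta^2$ and $S^2e^{-k/7}<1$. Any two shells then contain together at most $k$ points of $X$. By (F1) and a union bound, there is a unit vector $v$ whose projection on the span of $X\cap(A_s\cup A_{s'})$ has norm at most $\eta$ for all $s,s'$.

Put $\theta^*=\rho v$, $b=2\mu\rho v$ and $X_0=\{0\}\cup\{x\in X:|x|\le2R\}$. Let $b_s$ be the projection of $b$ on the span of $X\cap A_s$. Then
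\begin{equation}\label{flat}
|b_s|\le\lambda,\qquad|b\T(x-x')|\le\lambda|x-x'|\quad\text{for }x,x'\in X_0 .
\end{equation}
Also, for $x\in X_0$,
\begin{equation}\label{away}
|x-\theta^*|^2\ge|x|^2-2\eta\rho|x|+\rho^2\ge(1-\eta^2)\rho^2\ge\rho^2/4 .
\end{equation}

\emph{Step 2: exact interpolation with a small gradient.} By \eqref{flat}, the function $\min_{x'\in X_0}(b\T x'+\lambda|x-x'|)$ is $\lambda$-Lipschitz and equals $b\T x$ on $X_0$. Truncate it from above without changing it on $X_0$, and apply (F2) with $\tau=w/\lambda$. We obtain $\phi_0$ with
\begin{equation}\label{phi0}
|\nabla\phi_0|\le\lambda,\qquad|\nabla^2\phi_0|\le\lambda/w,\qquad|\phi_0(x)-b\T x|\le\lambda w\quad\text{on }X_0 .
\end{equation}
The remaining error is removed shell by shell. Let
\[
\chi_1(x)=\chi\Big(\frac{|x|}w\Big),\qquad\chi_s(x)=\chi\Big(\frac{|x|}w-s+1\Big)-\chi\Big(\frac{|x|}w-s+2\Big),\quad2\le s\le S .
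\]
The function $\chi_s$ is supported in $A_s$, and $\sum_s\chi_s=1$ for $|x|\le2R$. Each $\chi_s$ is constant for $|x|\le w$, and the Hessian of $|x|$ has norm at most $1/|x|$. Therefore $|\nabla\chi_s|\le C/w$ and $|\nabla^2\chi_s|\le C/w^2$ in every dimension.

Let $\Lambda(\zeta)=\zeta\chi(|\zeta|/(\lambda w))$. This function is the identity on $[-\lambda w,\lambda w]$, and $|\Lambda|\le2\lambda w$, $|\Lambda'|\le C$, $|\Lambda''|\le C/(\lambda w)$. Define
\[
\phi(x)=\phi_0(x)+\sum_{s=1}^S\chi_s(x)\,\Lambda\big(b_s\T x-\phi_0(x)\big).
\]
If $x\in X_0$ and $\chi_s(x)\ne0$, then $b_s\T x=b\T x$, and by \eqref{phi0} the argument of $\Lambda$ lies in $[-\lambda w,\lambda w]$. Hence $\phi(x)=b\T x$ on $X_0$, and in particular $\phi(0)=0$. The argument of $\Lambda$ has gradient at most $2\lambda$ and Hessian at most $\lambda/w$, and each point belongs to at most three shells. The product and chain rules give
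\begin{equation}\label{phi}
|\nabla\phi|\le C\lambda,\qquad|\nabla^2\phi|\le C\lambda/w,\qquad|\phi(x)|\le C\lambda|x| .
\end{equation}

\emph{Step 3: the map.} With $\chi_{\rm out}(x)=\chi(|x|/R)$ and $\chi_{\rm in}(x)=\chi(4|x-\theta^*|/\rho)$, define
\begin{equation}\label{newq}
q(x)=q_0(x)+\chi_{\rm out}(x)\Big[b\T x-\big(1-\chi_{\rm in}(x)\big)\phi(x)\Big].
\end{equation}
On $X_0$ we have $\chi_{\rm in}=0$ by \eqref{away}, so the bracket vanishes. On the rest of $X$ we have $\chi_{\rm out}=0$. Thus $q=q_0$ on $X$. To verify the assumptions, write
\[
q=\mu\rho^2-\mu|x-\theta^*|^2-\psi_1-\psi_2,\qquad\psi_1=(1-\chi_{\rm out})\,b\T x,\qquad\psi_2=\chi_{\rm out}(1-\chi_{\rm in})\phi .
\]
The function $\psi_1$ vanishes for $|x|\le R$. For $|x|\ge R$ we have $|x-\theta^*|\ge R/2$, $|\nabla\psi_1|\le C|b|$ and $|\nabla^2\psi_1|\le C|b|/R$, where $|b|=2\eta\mu R$.

The function $\psi_2$ vanishes for $|x-\theta^*|\le\rho/4$. The $i$th derivatives of $\chi_{\rm out}$, $i=1,2$, are bounded by $C/R^i$ and supported where $|\phi|\le C\lambda R$. Those of $\chi_{\rm in}$ are bounded by $C/\rho^i$ and supported where $|\phi|\le C\lambda\rho$. Since $w\le\rho\le R$, \eqref{phi} gives $|\nabla\psi_2|\le C\lambda$ and $|\nabla^2\psi_2|\le C\lambda/w$, where $\lambda=2\eta\mu\rho$ and $\lambda/w=2\eta L$. Altogether,
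\[
|\nabla(\psi_1+\psi_2)(x)|\le C\eta\mu|x-\theta^*|,\qquad|\nabla^2(\psi_1+\psi_2)|\le C\eta L .
\]
Fix $\eta$ with $C\eta\le1/4$. Then \eqref{sector} holds, and $\nabla q$ has Lipschitz constant at most $2\mu+L/4\le L$. If $L=4\mu$, the eigenvalues of $\nabla^2q$ are at most $-\mu$, so $q$ is strongly concave. This proves (ii).

For (i), take any unit vector $v$ and $\phi\equiv0$ in \eqref{newq}. The verification of the assumptions is unchanged, and $|q-q_0|\le2R|b|=4\mu\rho^2/\eta\le4c_1^2\nu^*/\eta\le\nu^*/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
\emph{Lower bounds.} Fix a controller and consider the nominal run \eqref{nominal} for $q_0$. If $(\xi_i)$ is unbounded, the ultimate error for $q_0$ is infinite, so assume that it is bounded. Suppose that the same run is a closed-loop solution for an admissible map with $|\theta^*|=\rho$. Since $|\xi_i|+|\xi_i-\theta^*|\ge\rho$, the ultimate error is then at least $\rho/2$ for one of the two maps.

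For \eqref{rop}, take $\rho=\min\{\sigma_0,c_1\sqrt{\nu^*/\mu}\}$ and the map of Lemma \ref{interp}(i), constructed with $4\mu$ in place of $L$. The nominal run is a solution for this map, with the same delay and $|\nu|\le\nu^*$.

For \eqref{rsharp}, let $X$ be the set of Lemma \ref{replay}. A point selected for the level $m$ satisfies $|q_0-m|\le\nu^*/2$. At most $|I|/\nu^*+2$ levels lie within $\nu^*/2$ of an interval $I$, so $X$ satisfies the hypothesis of Lemma \ref{interp}(ii). Apply that lemma with $\rho=\min\{\sigma_0,c_1\omega/\mu\}$, and then Lemma \ref{replay}.

For \eqref{rall}, if $n\ge C_0\ln4$, use \eqref{rsharp} for the smaller class with $4\mu$ in place of $L$. If $n<C_0\ln4$, use \eqref{rop} and $\Hop\subset\Hall$, decreasing $c_0$ if necessary. The maps used for \eqref{rop} and \eqref{rall} are strongly concave.

For a finite-state controller, let $\varepsilon$ in \eqref{nominal} be its sampling period. The nominal run is then an orbit of a map on a finite set, so it is eventually periodic. By Lemma \ref{replay}, all delays used above are bounded.

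\emph{Upper bounds.} The upper bound in \eqref{rall} follows from Theorem \ref{th2} with \eqref{start}. For \eqref{rop}, fix $\zeta>0$. Choose points $p_1,\dots,p_M$ in the ball $|p|\le\sigma_0$ such that every point of this ball is within $\zeta$ of one of them. Choose $\theta(0)$ outside the ball with $\frac\mu2(|\theta(0)|-\sigma_0)^2>2L\sigma_0^2+4\nu^*$. By \eqref{growth}, $q(p_i)>q(\theta(0))+4\nu^*$ for all $i$. Call a sample high if it exceeds $y(0)+2\nu^*$, and low otherwise. Samples from the points $p_i$ are high, and samples from $\theta(0)$ are low.

For $i=1,\dots,M$, the controller applies $p_i$ until a high sample arrives, stores that sample, and then applies $\theta(0)$ until a low sample arrives. Each wait takes at most one round. The first stored sample comes from $p_1$. Suppose that the $i$th comes from $p_i$. Since $t-h(t)$ is nondecreasing, the next low sample originates after the application of $p_i$, and the next high sample therefore comes from $p_{i+1}$. So every $q(p_i)$ is known within $\nu^*$.

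The controller finally holds the point with the largest stored sample. At that point $V\le2\nu^*+L\zeta^2/2$, and by \eqref{growth} its distance from $\theta^*$ is at most $\sqrt{(4\nu^*+L\zeta^2)/\mu}$. Letting $\zeta\to0$ completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{KW} M. Krsti\'c, H.-H. Wang, Stability of extremum seeking feedback for general nonlinear dynamic systems, Automatica 36 (2000) 595--601.
\bibitem{Khong} S.Z. Khong, D. Ne\v{s}i\'c, Y. Tan, C. Manzie, Unified frameworks for sampled-data extremum seeking control: global optimisation and multi-unit systems, Automatica 49 (2013) 2720--2733.
\bibitem{Pan} G. Pan, Y. Zhu, E. Fridman, Z. Wu, Extremum seeking of general nonlinear static maps: a time-delay approach, Automatica 166 (2024) 111710.
\bibitem{Scheinker} A. Scheinker, 100 years of extremum seeking: a survey, Automatica 161 (2024) 111481.
\bibitem{Oliveira} T.R. Oliveira, M. Krsti\'c, D. Tsubakino, Extremum seeking for static maps with delays, IEEE Trans. Automat. Control 62 (2017) 1911--1926.
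\bibitem{Malisoff} M. Malisoff, M. Krsti\'c, Multivariable extremum seeking with distinct delays using a one-stage sequential predictor, Automatica 129 (2021) 109462.
\bibitem{ZFO} Y. Zhu, E. Fridman, T.R. Oliveira, Sampled-data extremum seeking with constant delay: a time-delay approach, IEEE Trans. Automat. Control, doi:10.1109/TAC.2022.3140259.
\bibitem{JFY1} A. Jbara, E. Fridman, X. Yang, Constructive method for unbiased extremum seeking of static maps in the presence of delays, Systems Control Lett. 205 (2025) 106256.
\bibitem{LZS} J. Li, Y. Zhu, H. Su, On delay-robustness of extremum seeking of nonlinear static maps with small disturbance, arXiv:2609.16523 (2026).
\bibitem{JFY2} A. Jbara, E. Fridman, X. Yang, Extremum seeking of static maps in the presence of unknown large time-varying delays, arXiv:2604.04754 (2026).
\bibitem{DoS} F.S.B. Teixeira, P.H.S. Coutinho, T.R. Oliveira, M. Krsti\'c, Resilient extremum seeking control for cyber-physical systems under denial-of-service attacks, arXiv:2609.14192 (2026).
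\bibitem{LCG} B. Li, T. Chen, G.B. Giannakis, Bandit online learning with unknown delays, arXiv:1807.03205 (2018).
\bibitem{Berahas} A.S. Berahas, L. Cao, K. Choromanski, K. Scheinberg, A theoretical and empirical comparison of gradient approximations in derivative-free optimization, Found. Comput. Math. 22 (2022) 507--560.
\bibitem{SV} Y. Singer, J. Vondr\'ak, Information-theoretic lower bounds for convex optimization with erroneous oracles, in: Advances in Neural Information Processing Systems 28, 2015.
\bibitem{RL} A. Risteski, Y. Li, Algorithms and matching lower bounds for approximately-convex optimization, in: Advances in Neural Information Processing Systems 29, 2016.
\bibitem{DL} C.S. Draper, Y.T. Li, Principles of Optimalizing Control Systems and an Application to the Internal Combustion Engine, ASME, 1951.
\bibitem{BT} D.P. Bertsekas, J.N. Tsitsiklis, Parallel and Distributed Computation: Numerical Methods, Prentice Hall, 1989.
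\bibitem{ABP} K.A. Bartlett, R.A. Scantlebury, P.T. Wilkinson, A note on reliable full-duplex transmission over half-duplex links, Commun. ACM 12 (1969) 260--261.
\bibitem{WZ} D.-W. Wang, L.D. Zuck, Tight bounds for the sequence transmission problem, in: Proc. 8th ACM Symposium on Principles of Distributed Computing, 1989.
\bibitem{Afek} Y. Afek, H. Attiya, A. Fekete, M. Fischer, N. Lynch, Y. Mansour, D.-W. Wang, L. Zuck, Reliable communication over unreliable channels, J. ACM 41 (1994) 1267--1297.
\bibitem{NY} A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.
\bibitem{DG} S. Dasgupta, A. Gupta, An elementary proof of a theorem of Johnson and Lindenstrauss, Random Structures Algorithms 22 (2003) 60--65.
\bibitem{LL} J.-M. Lasry, P.-L. Lions, A remark on regularization in Hilbert spaces, Israel J. Math. 55 (1986) 257--266.
\end{thebibliography}

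\end{document}
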